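# Local Factors and Sorted Loadings: How Much the Eigenvectors Can Add

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freyaldenhoven (2021) estimates the number of factors from the eigenvalues and the sorted entries of each eigenvector. We find the detection limit of all such procedures in a Gaussian model with white noise and either no factor or one local factor. Suppose the factor has loadings of size $a$ on $n^\alpha$ of $n$ variables, there are $n^\gamma$ periods, and $\alpha<(1-\gamma)/2$, so that the eigenvalues carry no information. Let the sorted entries of $n^\kappa$ eigenvectors be stored to any sufficiently fine polynomial precision. Every test is then asymptotically powerless if $\kappa a^2<\rho(\alpha)$, where $\rho$ is the Ingster–Donoho–Jin curve. A test based on partial sums is consistent if $\kappa a^2>\rho(\alpha)$. We also obtain the boundary for proportional panels with a fixed number of affected variables and $\kappa<1$. In wide panels with $\alpha>0$, rotating the eigenvectors before sorting reduces the number needed from $n^{\rho(\alpha)/a^2}$ to $2\rho(\alpha)a^{-2}\log n$.

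JEL-Classification: C12, C38, C55

KEYWORDS: local factors, eigenvectors, detection boundary, random orthogonal matrices, sparsity

## 1 Introduction

The number of factors in a panel is usually read off the eigenvalues of the sample covariance matrix. Freyaldenhoven (2021) points out that a local factor, which affects few variables, also concentrates the corresponding eigenvector. His estimators sort the squared entries of each eigenvector and add up the largest ones. They do well in simulations. However, each of his consistency theorems has a counterpart that uses eigenvalues only, so the theory leaves open how much sorted loadings can add.

This paper answers that question for the first task of any estimator of the number of factors, which is to tell one factor from none. Consider

$$x_{ti}=\lambda_iF_t+e_{ti},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$

with independent standard normal $F_t$ and $e_{ti}$, and loadings of size $a$ on $n^\alpha$ variables. Let $T=n^\gamma$ and $\alpha<(1-\gamma)/2$, the range in which the eigenvalues miss the factor. We allow any function of all the eigenvalues and of the sorted absolute entries of $K=n^\kappa$ eigenvectors, stored to $o(n/K)$ binary digits. The boundary between powerless and consistent testing is $\kappa a^2=\rho(\alpha)$, where

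$$\rho(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0\le\alpha\le 1/4,\\ 1/2-\alpha,&1/4\le\alpha<1/2.\end{cases}$$

Thus a fixed number of eigenvectors adds nothing in this model. Polynomially many can reveal factors that no eigenvalue test detects, and partial sums attain the boundary. Sorting is nevertheless costly. It discards the fact that the same variables are affected in every eigenvector, and for $\alpha>0$ a procedure that keeps this information needs only logarithmically many eigenvectors.

Work on weak factors, including Bai and Ng (2023), Uematsu and Yamagata (2023) and Wei and Zhang (2023), treats factors whose eigenvalues separate from the noise. García-Medina (2026) supplements eigenvalues with the participation ratio, another function of sorted loadings. Below the separation threshold, Onatski, Moreira and Hallin (2013) derive the power envelope of eigenvalue tests; see also Dobriban (2017). In our setting, we determine how many sorted eigenvectors can be added before that envelope changes. Berthet and Rigollet (2013) and Cai, Ma and Wu (2015) give detection rates from the full data. The factors studied here are detectable from the full data, so our lower bounds measure what the summary loses.

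The closest work on eigenvectors is Bloemendal et al. (2016). They show that an individual non-outlier eigenvector is biased toward a subcritical factor, and the limiting variance in our Lemma 1 appears there. Monasson and Villamaina (2015) study the information in many eigenvectors by the replica method. Neither gives a testing boundary. The curve $\rho$ is due to Ingster (1997) and Donoho and Jin (2004), who obtain it for a sparse mean in one Gaussian vector.

The main obstacle to a lower bound is that eigenvectors are orthogonal. A block of a random orthogonal matrix is close to Gaussian in total variation when it has $o(n)$ entries, and this order is sharp (Jiang and Ma 2019; see also Stewart 2020). We need all $nK$ entries. We show that sorting and a very small perturbation remove the dependence. The use of spherical harmonics to study random subspaces follows Klartag and Regev (2011). The additional ingredient is that few harmonics are invariant under signed permutations.

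Three examples illustrate the results.

**Example 1. A wide panel.** Let $T=\sqrt n$ and $a=1$. Eigenvalues detect the factor for $\alpha>1/4$ and are powerless for $\alpha<1/4$. The stored sorted loadings of all $T$ eigenvectors move this threshold to $(1-2^{-1/2})^2\approx0.086$. If $a=0.7$, they do not move it at all.

**Example 2. A factor shared by two variables.** Let $n=T$, and let two equal loadings have squares summing to $\theta<1$. No eigenvalue test is consistent. Stored sorted loadings give a consistent test for some $\kappa<1$ if and only if $\theta>1/3$.

**Example 3. Slight serial correlation.** Let $T=n^{1/4}$ and $1/2<\alpha<3/4$, so that the factor is relevant in Freyaldenhoven's sense. An eigenvalue test that keeps its size under slight serial correlation has only trivial power against (1). The first sorted eigenvector gives a consistent test that keeps its size.

## 2 A Model with One Local Factor

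We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. "With high probability" means with probability tending to one. The positive constants $C$ and $\epsilon$ may change from line to line. For two sequences of laws, $\mathcal L\approx\mathcal L'$ means that their total variation distance tends to zero, in probability if the laws are conditional. This holds whenever $d\mathcal L/d\mathcal L'\to1$ in $\mathcal L'$-probability.

Write (1) as $X=F\lambda'+e$, where $X$ is $T\times n$. The vector $\lambda$ is deterministic, with support $A$ of size $s$. Put $\theta=|\lambda|^2$ and $u=\lambda/\sqrt\theta$. The subscripts $\lambda$ and $0$ refer to the models with and without the factor.

**Assumption 1.** *For constants $\alpha\in[0,1)$ and $a>0$, we have $s=n^{\alpha+o(1)}$ and $\max_i|\lambda_i|\to a$. For every $a'\in(0,a)$, the number of $i$ with $|\lambda_i|>a'$ is $n^{\alpha+o(1)}$.*

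**Assumption 2.** *One of the following holds.*

*(W) $T=n^{\gamma+o(1)}$ with $\gamma\in(0,1)$, and $\alpha<(1-\gamma)/2$.*

*(P) $n/T\to c\in(0,\infty)$, the nonzero loadings do not depend on $n$ (so $\alpha=0$), and $\theta<\sqrt c$.*

These are cases in which the eigenvalues need help. For $T\le n$, standard bounds on Gaussian matrices (Vershynin 2018, Section 4.6) give

$$XX'=nI_T+\theta FF'+E,\qquad \|E\|=O_p(\sqrt{nT}+\sqrt\theta\,T).\tag{2}$$

The largest eigenvalue therefore detects the factor in a wide panel if $\alpha>(1-\gamma)/2$. In a proportional panel it does so if $\theta>\sqrt c$ (Baik and Silverstein 2006). In particular, with $n$ and $T$ proportional as in Freyaldenhoven (2021), it detects every factor with $\alpha>0$.

Define the effective squared loading

$$a_*^2=a^2\ \text{ under (W)},\qquad a_*^2=a^2\,\frac{c+2\sqrt c-\theta}{(\sqrt c-\theta)^2}\ \text{ under (P)}.$$

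### 2.1 Defining the class of procedures

Let $\Psi=(\psi_1\ge\dots\ge\psi_n)$ be the eigenvalues of $X'X/T$. Let $V=(v_1,\dots,v_K)$ be the leading unit eigenvectors, with independent random signs. For a vector $v$, let $v^\downarrow$ list its absolute entries in decreasing order, and let $M_z(v)$ be the sum of its $z$ largest squared entries.

Freyaldenhoven's preferred statistic is

$$\hat\Upsilon^2_{zk}=n\big(\psi_kM_z(v_k)/z\big)^2,$$

a function of $\psi_k$ and $v_k^\downarrow$. We allow any function of $\Psi$ and of the sorted loadings stored to $D$ binary digits,

$$Q=Q(V)=\big(2^{-D}\lfloor 2^Dv_k^\downarrow\rfloor\big)_{k\le K}.$$

**Assumption 3.** *$1\le K\le T$ and $K=n^{\kappa+o(1)}$ with $\kappa\in[0,1)$. Also, $D\ge\log_2n$ and $KD=o(n)$.*

This permits precision $n^{-C}$ for every fixed $C\ge1$, and much finer precision too. Section 4.2 treats exact arithmetic and shows that some limit on $D$ is necessary. Assumptions 1–3 imply $\kappa+2\alpha<1$, so

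$$Ks^2\le n^{1-\epsilon}\quad\text{for large }n.\tag{3}$$

## 3 Asymptotics for the Sorted Loadings

We first describe the overlaps $y=V'u$. All four lemmas are proved in the Appendix.

**Lemma 1.** *Under Assumptions 1–3 there are functions $h_k$ of $\Psi$ such that*

$$\mathcal L_\lambda(y\mid\Psi)\approx\bigotimes_{k\le K}N\Big(0,\frac{1+h_k}{n}\Big),\qquad \max_{k\le K}\Big|\frac{h_k}{\theta}-\frac{a_*^2}{a^2}\Big|=o_p(1).$$

*Under (W) the last error is $O_p(n^{-\epsilon})$, and the conclusions remain valid for any number of periods between $K$ and $T$.*

The law of $X$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $u$. Hence

$$V=uy'+H(I_K-yy')^{1/2},\tag{4}$$

where $H$ is a uniform orthonormal $K$-frame in $u^\perp$, independent of $(\Psi,y)$.

The next lemma removes the dependence caused by orthogonality.

**Lemma 2.** *Let $\omega_1,\dots,\omega_K$ be random unit vectors in $\mathbb R^d$ with a fixed Gram matrix and an orthogonally invariant joint law. Suppose the projection of each $\omega_k$ on the span of its predecessors has length $\eta_k\le d^{-1/4}$. Let $\delta\in(0,1/2)$ satisfy $K\log(1/\delta)=o(d)$.*

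*Then there are random unit vectors $\tilde\omega_k$ with $\mathbb E|\tilde\omega_k-\omega_k|^2=2\delta$ such that $(\tilde\omega_k^\downarrow)_{k\le K}$ is within $O(\sqrt K/d)$ in total variation of $K$ independent sorted uniform unit vectors. The bound is uniform in the Gram matrix.*

Together, the two lemmas reduce the sorted loadings to independent observations. Given $\Psi$, let $x_k\sim N(0,I_n+h_kuu')$ be independent, and let $V^*$ have columns $v_k^*=x_k/|x_k|$.

**Theorem 1.** *Under Assumptions 1–3, $\mathcal L_\lambda(Q(V)\mid\Psi)\approx\mathcal L(Q(V^*)\mid\Psi)$. The same holds without the factor, with all $h_k=0$.*

*Proof.* We condition on $\Psi$ throughout. Let $Z$ and $Z^*$ be the $s\times K$ blocks of $V$ and $V^*$ with rows in $A$.

*Step 1: the affected rows are nearly Gaussian.* We claim that

$$\mathcal L(Z\mid\Psi)\approx\bigotimes_{k\le K}N\big(0,(I_s+h_kuu')/n\big).\tag{5}$$

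We use the theorem of Jiang and Ma (2019) and Stewart (2020): if $pq=o(m)$, a $p\times q$ block of a uniform $m\times m$ orthogonal matrix is within $o(1)$ in total variation of independent $N(0,1/m)$ entries. Without the factor, this is (5).

With the factor, write the rows of $H$ in $A$ using an orthonormal basis of $\mathbb R^A\cap u^\perp$. They form an $(s-1)\times K$ block of a uniform orthogonal matrix of order $n-1$, which we may replace by a Gaussian block. By (4), the part of $Z$ orthogonal to $u$ then has independent rows with covariance $(I_K-yy')/(n-1)$, given $y$. Its Kullback–Leibler divergence from rows with covariance $I_K/n$ is

$$O\big(s|y|^4+sK/n^2\big)=O_p(s^3K^2/n^2)=o_p(1).$$

Lemma 1 now gives (5).

*Step 2: the same approximation holds for $Z^*$.* Column $k$ of $Z^*$ has density

$$\frac{\Gamma(n/2)}{\pi^{s/2}\Gamma((n-s)/2)\sqrt{1+h_k}}\,(1-|w|^2)^{(n-s-2)/2}\Big(1-\frac{h_k(u'w)^2}{1+h_k}\Big)^{-n/2},\qquad |w|<1.$$

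For $|w|\le1/2$, its log ratio to the Gaussian density in (5) is $O(s^2/n+s|w|^2+n|w|^4)$. Under the Gaussian law, with high probability,

$$\max_k|Z_k|^2\le Cs\log n/n.\tag{6}$$

The log ratios then sum to $O(Ks^2\log^2n/n)=o(1)$ by (3). Thus $\mathcal L(Z)\approx\mathcal L(Z^*)$, and we may assume (6).

*Step 3: the remaining rows.* Write $v_k=(Z_k,\sqrt{1-|Z_k|^2}\,\omega_k)$, with $\omega_k\in\mathbb R^d$ and $d=n-s$. Given $Z$, the $\omega_k$ have an orthogonally invariant law. Their Gram matrix is $I_K-Z'Z$, rescaled to have unit diagonal. Since $\|Z\|=o(1)$, for large $n$,

$$\eta_k^2\le C\|Z\|^2|Z_k|^2\le d^{-1/2}.$$

The corresponding directions for $V^*$ are independent, uniform and independent of $Z^*$.

Apply Lemma 2 with $\delta=n^{-10}4^{-D}$, and define $\tilde v_k$ by replacing $\omega_k$ with $\tilde\omega_k$. Then

$$\mathcal L\big((\tilde v_k^\downarrow)_k\big)\approx\mathcal L\big((v_k^{*\downarrow})_k\big).\tag{7}$$

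By Markov's inequality, $\max_k|\tilde v_k-v_k|\le\Delta:=n^{-4}2^{-D}$ with high probability.

*Step 4: rounding.* With high probability, all $|x_k|$ are at most $2\sqrt n$ and remain at least $\sqrt n/2$ after any one coordinate is deleted. On this event the derivative of $x_{ik}/|x_k|$ with respect to $x_{ik}$ is at least $1/(32\sqrt n)$. The conditional variance of $x_{ik}$ given the other coordinates is at least one. Each $v^*_{ik}$ therefore has density at most $C\sqrt n$ on this event.

The probability that some entry of $V^*$ is within $\Delta$ of $2^{-D}\mathbb Z$ is consequently at most $CnK\sqrt n\,2^D\Delta+o(1)=o(1)$. By (7), the same holds for the $\tilde v_k$. So $v_k$ and $\tilde v_k$ have the same stored values for all $k$ with high probability, and (7) proves the theorem. □

## 4 Determining Whether a Local Factor Is Present

By Theorem 1, each stored eigenvector behaves like Gaussian noise plus a sparse vector with a random normal amplitude. The largest of $K$ amplitudes is about $\sqrt{2\log K}$. We show that the eigenvector with this amplitude determines the boundary, and that pooling the others does not improve it.

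### 4.1 The detection boundary

The lower bound rests on the following inequality, where $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Its proof truncates the likelihood ratio on every subset of the support, a device used by Butucea and Ingster (2013).

**Lemma 3.** *Let $\mu\in\mathbb R^n$ have $s$ nonzero entries, with $\max_i\mu_i^2\le m$. Let $g$ be a bounded random variable, $\xi\sim N(0,I_n)$, and $\pi$ a uniform permutation of the coordinates, all independent. For any $t_1,\dots,t_s\in(0,1]$,*

$$d_H^2\big(\mathcal L(\pi(g\mu+\xi)),N(0,I_n)\big)\le6\sum_{b=1}^s\Big(\frac{s^{1+t_b}}{n^{t_b}}\Big)^b\Big(\mathbb E\,e^{t_bbmg^2/2}\Big)^{1+t_b}.$$

For the upper bound, let $J_z(v)=\sqrt{nM_z(v)}$, and let $\bar J_z$ be its mean for a uniform unit vector. The function $J_z$ is $\sqrt n$-Lipschitz. For uniform $v$, concentration on the sphere (Vershynin 2018, Theorem 5.1.4) gives

$$P(|J_z(v)-\bar J_z|>t)\le2e^{-\epsilon t^2}.\tag{8}$$

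The *partial sum test* reports a factor if, for some $k\le K$,

$$J_1(v_k)>\sqrt{2\log(nK)}\qquad\text{or}\qquad\max_{z\le n}\big(J_z(v_k)-\bar J_z\big)>\log n.\tag{9}$$

It requires no knowledge of $\alpha$, $a$ or the noise variance.

**Lemma 4.** *Let Assumption 1 hold with $0<\alpha<1/2$, and fix $r>\rho(\alpha)$. Let $v=y_0u+\sqrt{1-y_0^2}\,\omega$, where $\omega$ is a uniform unit vector in $u^\perp$ and*

$$2r\log n\le ny_0^2a^2/\theta\le C\log n.$$

*Then, for some $\epsilon>0$, $\max_z(J_z(v)-\bar J_z)\ge n^\epsilon$ with high probability, uniformly in $y_0$.*

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) If $\kappa a_*^2<\rho(\alpha)$, then*

$$\mathcal L_\lambda(\Psi,Q)\approx\mathcal L_\lambda(\Psi)\otimes\mathcal L_0(Q).\tag{10}$$

*Under (W), the power minus the size of every test based on $(\Psi,Q)$ tends to zero. Under (P), every such test is matched in size, and in power up to $o(1)$, by an eigenvalue test. In neither case can an estimator based on $(\Psi,Q)$ be consistent for the number of factors under both models.*

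*(b) If $\kappa a_*^2>\rho(\alpha)$, the partial sum test computed from $Q$ has size tending to zero and power tending to one.*

*Proof of (a).* In Theorem 1 we can write $x_k=g_k\sqrt{h_k}\,u+\xi_k$, with independent standard normal $g_k$ and $\xi_k$. By Lemma 1, $h_k\max_iu_i^2\to a_*^2$ in probability, uniformly in $k$.

Choose $\bar\alpha>\alpha$, $\bar\kappa>\kappa$ and $m>a_*^2$ such that

$$r:=\bar\kappa m<\rho(\bar\alpha),\qquad\bar\kappa+2\bar\alpha<1.$$

Replace $g_k$ by $\tilde g_k=g_k1\{g_k^2\le2\bar\kappa\log n\}$. With high probability this changes none of the $K$ vectors. For every $w\ge0$,

$$\mathbb E\,e^{w\tilde g_k^2/2}\le C\sqrt{\log n}\;n^{\bar\kappa(w-1)_+}.$$

Permuting each $x_k$ independently does not change $Q(V^*)$. Squared Hellinger distance is subadditive over products. By Lemma 3, the squared distance between the permuted vectors and pure noise is therefore at most $C\log n\sum_bn^{e_b}$, where

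$$e_b=\bar\kappa+b\big(\bar\alpha-t_b(1-\bar\alpha)\big)+(1+t_b)\bar\kappa\,(t_bbm-1)_+.$$

Put $t_*=\min\{1,\sqrt{\bar\alpha}/(1-\sqrt{\bar\alpha})\}$. Substitution gives

$$t_*(1-\bar\alpha)-\bar\alpha=t_*(1+t_*)\rho(\bar\alpha).\tag{11}$$

We choose $t_b$ according to the size of $b$.

1. If $bm\le1$, take $t_b=1$. Then $e_b\le-b(1-2\bar\alpha-\bar\kappa)$.
2. If $bm\ge1/t_*$, take $t_b=t_*$. By (11), $e_b\le-bt_*(1+t_*)(\rho(\bar\alpha)-r)$.
3. If $1<bm<1/t_*$, take $t_b=1/(bm)>t_*$. Here $\bar\alpha<1/4$, so $1-\bar\alpha-r>2\sqrt{\bar\alpha}(1-\sqrt{\bar\alpha})$. Since $\bar\kappa=brt_b$, we get $e_b=b\big(\bar\alpha-t_b(1-\bar\alpha-r)\big)\le-b\bar\alpha$.

Thus $e_b\le-\epsilon b$ for all $b$, and the distance tends to zero. Theorem 1, applied with and without the factor, gives (10).

Under (W) it remains to show that

$$\mathcal L_\lambda(\Psi)\approx\mathcal L_0(\Psi).\tag{12}$$

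The law of $\Psi$ does not depend on $u$, so we may draw $u$ uniformly from the sphere. We may also condition on $|F|^2\le2T$. Let $U_d$ denote a coordinate of a uniform unit vector in $\mathbb R^d$. Its even moments are at most those of $N(0,1/d)$. With tildes denoting independent copies, the second moment of the likelihood ratio of $X$ is

$$\mathbb E\,e^{\theta(F'\tilde F)(u'\tilde u)}\le\mathbb E\,e^{\theta^2(F'\tilde F)^2/(2n)}\le\mathbb E\,e^{2\theta^2T^2U_T^2/n}\le(1-4\theta^2T/n)^{-1/2}\to1.$$

This proves (12). Since $\Psi$ and $Q$ are independent without the factor, the claim under (W) follows.

Under (P), average a given test over $Q\sim\mathcal L_0(Q)$. The resulting eigenvalue test has the same size and, by (10), the same power up to $o(1)$. For fixed $\theta<\sqrt c$, the two laws of $\Psi$ are mutually contiguous (Onatski, Moreira and Hallin 2013, Theorem 7 and the discussion following it). Hence no such test is consistent.

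*Proof of (b).* Rounding lowers each $J_z$ by an amount between $0$ and $n2^{-D}\le1$, which affects none of the bounds below.

Without the factor, each $v_k$ is uniform, and the density of $\sqrt n\,v_{ik}$ is at most $Ce^{-x^2/2}$. A union bound shows that the first event in (9) occurs for some $k$ with probability $O(1/\sqrt{\log n})$. By (8), the corresponding probability for the second event is at most $2nKe^{-\epsilon\log^2n}$.

Now suppose the factor is present and $\alpha>0$, so that (W) holds and $\theta\to\infty$. Lemma 1 gives

$$\max_kny_k^2a^2/\theta=(2\kappa a^2+o_p(1))\log n.$$

By (4), Lemma 4 applies to the maximizing eigenvector, conditionally on $y$.

If $\alpha=0$, take $i$ with the largest $|\lambda_i|$. By (5),

$$\max_knv_{ik}^2=\big(2\kappa(1+a_*^2)+o_p(1)\big)\log n.$$

Since $\kappa a_*^2>1$, this exceeds $2\log(nK)$ by a positive multiple of $\log n$. □

For instance, take (W) with $\gamma\le1/2$ and $K=T$. At the eigenvalue threshold, $\rho((1-\gamma)/2)=\gamma/2$. Stored sorted loadings therefore improve on that threshold exactly when $a^2>1/2$.

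### 4.2 Rotating before sorting

Suppose now that $V$ itself is available. For a small fixed $\epsilon_0>0$, let $\mathcal N$ be an $\epsilon_0$-net of the unit sphere in $\mathbb R^K$ that is closed under sign changes of the coordinates and has at most $(6/\epsilon_0)^K$ points. The *rotated test* reports a factor if

$$\max_{q\in\mathcal N}\max_{z\le n}\big(J_z(Vq)-\bar J_z\big)>\log n.$$

**Theorem 3.** *Let Assumptions 1 and 2(W) hold with $\alpha>0$. Let $K\ge1$ and $K/\log n\to k_0\in[0,\infty)$.*

*(a) If $k_0a^2<2\rho(\alpha)$, power minus size tends to zero for every test based on $(\Psi,V)$ that is invariant to relabeling the variables.*

*(b) If $k_0a^2>2\rho(\alpha)$, the rotated test is consistent for small enough $\epsilon_0$.*

*(c) The rotated test is almost surely a function of the unrounded vectors $v_1^\downarrow,\dots,v_K^\downarrow$.*

*Proof.* (a) Let $V^\circ$ be the $K$ leading eigenvectors computed from the first $K$ periods. Lemma 1 applies to both panels. Since $K=O(\log n)$, both overlap vectors are within $o_p(1)$ in total variation of $N(0,(1+\theta)I_K/n)$, given the respective eigenvalues. By (4), $\mathcal L_\lambda(V\mid\Psi)\approx\mathcal L_\lambda(V^\circ)$.

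In view of (12), it suffices to show that the short panel, with its variables randomly permuted, is indistinguishable from noise. Condition on its factor $F^\circ$. For some $r<\rho(\alpha)$, we have $|F^\circ|^2\max_i\lambda_i^2\le2r\log n$ with high probability. After a rotation of the periods, one row is $\pi(|F^\circ|\lambda+\xi)$ and the others are independent noise. Apply Lemma 3 with $g=|F^\circ|$ and all $t_b=t_*$, where $t_*$ is now computed at $\alpha$. By (11), the bound is a geometric series with ratio at most $n^{-t_*(1+t_*)(\rho(\alpha)-r)+o(1)}$, so it tends to zero.

(b) The net has $n^{O(1)}$ points, so (8) controls the size. With the factor, $n|y|^2=(1+o_p(1))\theta K$, and some $q\in\mathcal N$ has $q'y\ge(1-\epsilon_0)|y|$. By (4), Lemma 4 applies to $Vq$, conditionally on $y$.

(c) Let $\Pi\ne\pm I$ be a signed permutation matrix and let $k\ge2$. Without the factor, $\Pi'v_1$ is almost surely not parallel to $v_1$, and $v_k$ is uniform in $v_1^\perp$ given $v_1$. Hence $v_1'\Pi v_k\ne0$ almost surely. By absolute continuity, this also holds with the factor.

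Up to sign, exactly one signed rearrangement of $v_k^\downarrow$ is therefore orthogonal to $v_1^\downarrow$. This recovers $V$ up to column signs and a common signed permutation of its rows, neither of which affects the test. □

Part (a) covers Freyaldenhoven's estimators with a fixed $r_{max}$, even in exact arithmetic. Parts (b) and (c) show that Theorem 2(a) would be false without a limit on precision.

### 4.3 Serially correlated errors

Eigenvalue tests benefit from knowing that the noise is white. Let $P_{0,\Gamma}$ be the model with no factor in which the $n$ error series are independent $N(0,\Gamma)$, with $\Gamma$ positive definite. The eigenvectors are still uniform, so the size of (9) does not depend on $\Gamma$.

**Theorem 4.** *Let Assumption 1 hold, with $T=n^{\gamma+o(1)}$, $\gamma\in(0,1)$ and $(1-\gamma)/2<\alpha<1-\gamma$. Fix $\epsilon_1>0$, and let $\mathcal G$ contain the $\Gamma$ for which $\Gamma-I_T$ has absolute row sums at most $\epsilon_1$.*

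*The power of any eigenvalue test against (1) is at most its largest size over $\mathcal G$, plus $o(1)$. The partial sum test with $K=1$ has power tending to one against (1), and size tending to zero uniformly in $\Gamma$.*

*Proof.* Draw $f\sim N(0,I_T)$ and set $\Gamma=I_T+(\theta/n)ff'$. Since $\theta T\log n/n\to0$, this lies in $\mathcal G$ with high probability. Under $P_{0,\Gamma}$, the data are $f\tilde\lambda'$ plus white noise, with $\tilde\lambda\sim N(0,\theta I_n/n)$.

The eigenvalue law of a rank one matrix plus white noise depends only on the squared norm of that matrix. This is $\theta\chi^2_T$ under (1), and $\theta\chi_T^2$ times an independent $\chi_n^2/n$ here. Given the multiplier, which is $1+O_p(n^{-1/2})$, the Kullback–Leibler divergence between the two is $O_p(T/n)=o_p(1)$. This proves the first claim.

For the second, (2) gives $\|E\|=o_p(\theta T)$ and $T\psi_1=n(1+o_p(1))$. The leading eigenvector $w$ of $XX'$ is thus $\pm F/|F|+o_p(1)$. Hence

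$$ny_1^2=\frac{n\big(w'(\sqrt\theta F+eu)\big)^2}{T\psi_1}=\theta T(1+o_p(1)).$$

By (4), the entry with the largest loading satisfies $\sqrt n|v_{i1}|=a\sqrt T(1+o_p(1))$. The first event in (9) therefore occurs with high probability. □

## 5 Concluding Remarks

Sorted loadings can detect local factors that eigenvalues miss, and partial sums attain their detection boundary. In the white noise models studied here, this gain requires polynomially many stored eigenvectors. In wide panels with $\alpha>0$, rotating before sorting reduces the requirement to a multiple of $\log n$.

The results concern Gaussian data and the choice between zero factors and one. The impossibility statements carry over to any larger model containing these two. We have not treated points on the boundary, the case $\kappa=1$, or the counting of several factors below the eigenvalue threshold.

## Appendix: Proofs of the Lemmas

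### A.1 Proof of Lemma 1

Put $\beta=\theta/(1+\theta)$ and $\ell_j=T\psi_j$. Complete the eigenvectors to a basis, choosing uniformly in the null space, and write $y_j=u'v_j$ for all $j\le n$. The likelihood ratio of $X$ is

$$(1+\theta)^{-T/2}\exp\Big(\frac\beta2\sum_j\ell_jy_j^2\Big).$$

Without the factor, the basis is uniform and independent of $\Psi$. With the factor, given $\Psi$, the vector $(y_1,\dots,y_n)$ therefore has density proportional to this expression on the unit sphere.

*Case (W).* We use only $s^2T\le n^{1-\epsilon}$ and $1/C\le\theta\le Cs$, which remain true with fewer periods. Put $N=n-T-2$ and $S=\sum_{j\le T}y_j^2$. The first $T$ overlaps have density proportional to

$$(1-S)_+^{N/2}\exp\Big(\frac\beta2\sum_{j\le T}\ell_jy_j^2\Big).$$

By (2), $\max_{j\le T}|\ell_j-n|\le\sqrt{nT}\log n$ with high probability. On this event, uniformly in $j\le T$ and $S_0\in[0,2(1+\theta)T/n]$,

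$$p_j:=\frac N{1-S_0}-\beta\ell_j=\frac n{1+\theta}\big(1+O(n^{-\epsilon})\big).$$

By the intermediate value theorem we can choose $S_0$ with $S_0=\sum_{j\le T}1/p_j$. The density of the overlaps relative to $\bigotimes_jN(0,1/p_j)$ is then proportional to $e^R$, where

$$R=\frac N2\Big[\log\frac{1-S}{1-S_0}+\frac{S-S_0}{1-S_0}\Big]\le0,$$

and $R=-\infty$ if $S\ge1$. Under the Gaussian law, $S$ has mean $S_0$ and variance $O(\theta^2T/n^2)=o(1/n)$. Thus $R\to0$ in probability, and bounded convergence gives the approximation. Set $1+h_k=n/p_k$.

*Case (P).* The empirical eigenvalue distribution converges to the Marchenko–Pastur law $\nu_c$, and $\psi_1\to(1+\sqrt c)^2$ (Baik and Silverstein 2006). Since $K=o(n)$, $\psi_K$ has the same limit.

Let $\phi>\psi_1$ solve $\sum_{j\le n}1/p_j=1$, where $p_j=\beta T(\phi-\psi_j)$. The limiting equation is $\int(\phi-x)^{-1}d\nu_c(x)=\beta/c$. Its left side is strictly decreasing above the support, and its solution there is

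$$\phi_0=\frac{(1+\theta)(c+\theta)}\theta=(1+\sqrt c)^2+\frac{(\sqrt c-\theta)^2}{\theta}$$

(Onatski, Moreira and Hallin 2013, equations (3.5)–(3.7)). So $\phi\to\phi_0$, and all $p_j$ are of order $n$.

The overlaps have the law of independent $N(0,1/p_j)$ variables conditioned on their squares summing to one. Relative to the unconditioned law, the first $K$ have density

$$f_2\Big(1-\sum_{k\le K}y_k^2\Big)\Big/f_1(1),$$

where $f_1$ and $f_2$ are the unconditioned densities of $\sum_{j\le n}y_j^2$ and $\sum_{j>K}y_j^2$.

These sums have asymptotically equal variances of order $1/n$. Their standardized characteristic functions converge to $e^{-t^2/2}$ and are bounded by $(1+\epsilon t^2/n)^{-(n-K)/4}\le C/(1+t^2)$. By Fourier inversion, both standardized densities converge uniformly to the normal density. Now $f_1$ is evaluated at its mean, and $f_2$ at distance $O_p(\sqrt K/n)=o_p(n^{-1/2})$ from its mean. The ratio therefore tends to one in probability.

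Finally, uniformly in $k\le K$,

$$1+h_k:=\frac n{p_k}\to\frac{c(1+\theta)}{(\sqrt c-\theta)^2}=1+\frac{\theta a_*^2}{a^2}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $\sigma$ be the uniform law on the unit sphere in $\mathbb R^d$. Let $N_l$ be the dimension of the spherical harmonics of degree $l$, and $G_l$ the Gegenbauer polynomial with $G_l(1)=1$. As before, $U_d$ is a coordinate of a uniform unit vector in $\mathbb R^d$. We use three standard facts (Atkinson and Han 2012, Chapter 2).

- The Poisson kernel $P^{(d)}_R(t)=(1-R^2)(1-2Rt+R^2)^{-d/2}$ equals $\sum_lR^lN_lG_l(t)$. It defines a Markov kernel with respect to $\sigma$ that multiplies harmonics of degree $l$ by $R^l$.
- If $(\omega,\omega^\dagger)$ is an orthogonally invariant pair of unit vectors and $p$ is a harmonic of degree $l$ with unit $L^2(\sigma)$ norm, then $\mathbb E\,p(\omega)p(\omega^\dagger)=\mathbb E\,G_l(\omega'\omega^\dagger)$.
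- $G_l(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,U_{d-1}\big)^l$.

*Reduction to a series.* Given the $\omega_k$, draw the $\tilde\omega_k$ independently from the Poisson kernels with parameter $1-\delta$. Then $\mathbb E\,\tilde\omega_k'\omega_k=1-\delta$, which gives the stated mean squared distance.

Apply an independent uniform signed permutation to each $\tilde\omega_k$. This leaves its sorted entries unchanged. Let $f_k$ be the density of the $k$th resulting vector given $\omega_1,\dots,\omega_{k-1}$. By the chain rule and convexity, the Kullback–Leibler divergence of the $K$ resulting vectors from $\sigma^{\otimes K}$ is at most $\sum_k\mathbb E\int(f_k-1)^2d\sigma$. By Pinsker's inequality, it suffices to bound each term by $C/d^2$.

Fix $k$ and write $\eta=\eta_k$. Two conditionally independent copies of $\omega_k$, given its predecessors, form an invariant pair. Their inner product is distributed as

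$$Y=\eta^2+(1-\eta^2)U,\qquad U=U_{d-k+1}.$$

Put $B_l=\mathbb E\,G_l(Y)$. By the second fact, $B_l$ is the mean square of a conditional expectation, so $B_l\ge0$.

Let $m_l$ be the dimension of the harmonics of degree $l$ that are invariant under signed permutations. Only these occur in $f_k$. With $R=(1-\delta)^2$, Parseval's identity gives

$$\mathbb E\int(f_k-1)^2d\sigma=\sum_{l\ge1}R^lm_lB_l.\tag{13}$$

*Counting invariants.* Invariant polynomials are symmetric polynomials in the squared coordinates. So $m_l=0$ for odd $l$, and $m_2=0$ because $|x|^2$ is not harmonic. Also, $m_{2q}$ is at most the number of partitions of $q$, which is at most $2^q$. Counting the harmonics that are even in each coordinate gives

$$m_{2q}\le\binom{q+d-2}{d-2},\qquad\text{while}\qquad N_{2q}\ge\binom{2q+d-2}{d-2}.\tag{14}$$

*Low degrees.* We have $\mathbb E\,U_j^{2q}\le(2q-1)!!/j^q\le(q/j)^q$, and $d-k+1\ge d/2$ for large $d$. The third fact and Minkowski's inequality give

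$$B_{2q}\le\mathbb E\big(2\eta^4+2U^2+U_{d-1}^2\big)^q\le(8q/d)^q.$$

The terms of (13) with $l=2q$ and $2\le q\le d/32$ thus sum to at most

$$\sum_{2\le q\le d/32}(16q/d)^q\le\sum_{q\ge2}(16q/d)^22^{2-q}=O(d^{-2}).$$

*High degrees.* For $q>d/32$, (14) gives

$$\frac{m_{2q}}{N_{2q}}\le\prod_{j=1}^{d-2}\frac{q+j}{2q+j}\le(33/34)^{d-2}.$$

Since all $B_l$ are nonnegative, the remaining terms sum to at most $(33/34)^{d-2}\,\mathbb E\,P_R^{(d)}(Y)$. Next,

$$1-2RY+R^2\ge(1-\eta^2)(1-2RU+R^2),\qquad1-2RU+R^2\ge\delta^2.$$

Therefore

$$P_R^{(d)}(Y)\le(1-\eta^2)^{-d/2}\,\delta^{-(k-1)}\,P_R^{(d-k+1)}(U).$$

The last factor has mean one. The high degrees contribute at most $(33/34)^{d-2}e^{\sqrt d}\delta^{-K}$, which is exponentially small in $d$. □

### A.3 Proof of Lemma 3

Denote the sum in the lemma by $S$, and put $W_b=(\mathbb E\,e^{t_bbmg^2/2})^{1+t_b}$. For a fixed $\pi$ and a subset $B$ of the support $A$ of $\mu$, the likelihood ratio of the coordinates $\pi(B)$ is

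$$L_{\pi,B}(x)=\mathbb E_g\exp\Big(g\sum_{i\in B}\mu_ix_{\pi(i)}-\frac{g^2}2\sum_{i\in B}\mu_i^2\Big).$$

If $|B|=b$, Minkowski's inequality gives $\mathbb E_0L_{\pi,B}^{1+t_b}\le W_b$.

Let $\mathcal E_\pi$ be the event that $L_{\pi,B}\le(n/s)^{|B|}$ for all nonempty $B\subseteq A$. The number $q=\mathbb E_0[L_{\pi,A}1_{\mathcal E_\pi}]$ does not depend on $\pi$. A union bound and Markov's inequality give

$$1-q\le\sum_bs^b(s/n)^{bt_b}W_b=S.$$

Let $L=\mathbb E_\pi L_{\pi,A}$ and $\tilde L=\mathbb E_\pi[L_{\pi,A}1_{\mathcal E_\pi}]$. To bound $\mathbb E_0\tilde L^2$, take two independent permutations. If their images of $A$ are disjoint, the expected product of the truncated ratios is $q^2$.

The images share exactly $b\ge1$ coordinates with probability at most $s^b(s/n)^b$. In that case, keep only the two constraints on the shared set and integrate out the other coordinates. By Cauchy–Schwarz, the expected product is at most $(n/s)^{b(1-t_b)}W_b$. Summing over $b$ gives $\operatorname{Var}_0\tilde L\le S$.

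Since $0\le\tilde L\le L$,

$$\mathbb E_0(\sqrt L-1)^2\le2\,\mathbb E_0(L-\tilde L)+2\,\mathbb E_0(\tilde L-1)^2\le2(1-q)+2S+2(1-q)^2\le6S.\qquad\square$$

### A.4 Proof of Lemma 4

We may assume $y_0>0$. Let $\xi\sim N(0,I_n)$, and let $R$ be the norm of its projection on $u^\perp$. We can write $v=x/|x|$, where

$$x=\xi+g\lambda,\qquad g=\frac1{\sqrt\theta}\Big(\frac{y_0R}{\sqrt{1-y_0^2}}-u'\xi\Big).$$

Since $y_0^2=o(n^{-1/2})$, both $|x|$ and $|\xi|$ equal $\sqrt n(1+O_p(n^{-1/2}))$.

Fix $r'\in(\rho(\alpha),r)$. For some $a'<a$, we have $ga'\ge\sqrt{2r'\log n}$ with high probability. Choose $\zeta\in(0,1)$ such that

$$\nu:=\alpha-\big(\sqrt{1-\zeta}-\sqrt{r'}\big)_+^2>\zeta/2.$$

If $\alpha>1/4$, the choice $\zeta=4\alpha-1$ works, because then $1-\zeta=4\rho(\alpha)$. If $\alpha\le1/4$, any small enough $\zeta$ works. Put $z=2\lceil n^\zeta\rceil$ and $\tau=2(1-\zeta)\log n$.

The expected number of $i$ with $\xi_i^2>\tau$ is $o(z)$, so with high probability there are at most $z/2$. Next, count the $i$ with $|\lambda_i|>a'$ and

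$$\operatorname{sign}(\lambda_i)\,\xi_i\ge\sqrt{\tau+1}-\sqrt{2r'\log n}.$$

This count $N$ is binomial with mean $n^{\nu+o(1)}$. With high probability it is at least half its mean, and every counted index has $x_i^2\ge\tau+1$.

Let $\xi^\circ$ be $\xi$ with the coordinates in $A$ deleted. At least $z/2$ of its $z$ largest squared entries are at most $\tau$. Replacing these by counted entries gives

$$M_z(x)\ge M_z(\xi^\circ)+\min(N,z/2).$$

By exchangeability,

$$\mathbb E\big[M_z(\xi)-M_z(\xi^\circ)\big]\le\frac sn\,\mathbb E\,M_z(\xi)=O(sz\log n/n)=o(\sqrt z).$$

Since $M_z(\xi)=O_p(z\log n)$ and $\min(\nu,\zeta)>\zeta/2$, there is $\epsilon>0$ such that, with high probability,

$$\sqrt{M_z(x)}\ge\sqrt{M_z(\xi)}+2n^\epsilon.$$

Normalizing the two vectors gives $J_z(v)\ge J_z(\xi/|\xi|)+(2-o_p(1))n^\epsilon-O_p(1)$. By (8), $J_z(\xi/|\xi|)=\bar J_z+O_p(1)$, which proves the lemma. □
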